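# Dimension-Free Iteration Complexity of Trust Region Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers trust region policy optimization (TRPO) as originally formulated: a surrogate objective is maximized subject to a fixed bound $\delta$ on the on-policy average of $\mathrm{KL}(\pi_{\mathrm{old}}\|\pi_{\mathrm{new}})$. Published convergence rates apply to modified updates, typically with the divergence reversed and the constraint replaced by a scheduled penalty. We determine the complexity of the original update. With effective horizon $H=1/(1-\gamma)$ and $\delta\le1$, it reaches an $\epsilon$-optimal policy in $O\big(H\delta^{-1}\log(2H)\log(H/\epsilon)\big)$ iterations. The bound holds on arbitrary state spaces and does not involve the number of actions, the initial action probabilities, or a distribution mismatch coefficient. We show that $\Omega(H/\delta)$ iterations can be necessary even from the uniform policy, so the rate is tight up to a factor of $\log H$. The upper bound extends to trust regions estimated from a single sampled state and to proximal policy optimization with an adaptive KL penalty. Finally, we prove that an $f$-divergence trust region admits a dimension-free bound if and only if $f$ grows at most linearly, which separates the two directions of KL divergence.

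**Keywords:** reinforcement learning, policy optimization, trust regions, iteration complexity

## 1 Introduction

Trust region policy optimization (Schulman et al., 2015) is one of the standard algorithms of reinforcement learning. Its derivation begins with a guarantee of monotonic improvement for an update that penalizes the largest KL divergence over states. The penalty is then replaced by a constraint of fixed radius, and the largest divergence by an average over the states that the current policy visits. The authors present the last step as a heuristic. The resulting update is now known to converge asymptotically (Kuba et al., 2022), but we are aware of no published rate for it.

Our objective is to determine this rate. The difficulty lies in the average. Under a separate constraint at each state, every state could move a fixed fraction of its probability to a greedy action. Under an average constraint, the states compete for one budget. That budget may be spent on states that the next policy abandons, while the states that matter to an optimal policy have negligible weight. One might therefore expect the rate to depend on the size of the problem or on how well the current policy covers an optimal one. We show that it depends on neither.

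In Sections 2 and 3, we formulate the update and express its solution in closed form in terms of one Lagrange multiplier. Section 4 describes three rules for choosing the multiplier. In Section 5, we prove that:

1. TRPO converges linearly, with time constant $2H+8H\log(1+2H)/\delta$, and tolerates bounded errors in the action values (Theorem 3).
2. A time constant of order $H/\delta$ is necessary (Theorem 4).
3. Rates of the same order hold with a sampled trust region and with the adaptive KL penalty of proximal policy optimization (PPO) (Theorem 5).
4. Linear growth of $f$ characterizes the $f$-divergence trust regions that have a dimension-free rate (Theorem 6).

The upper bound rests on two facts about the multiplier. A small multiplier makes the update nearly greedy at all states, visited or not. A large multiplier forces a proportional increase in the return. Section 6 concludes, and Appendix A contains the deferred proofs.

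### 1.1 Related Work

The closest result is that of Kuba et al. (2022), who prove monotonic improvement and asymptotic optimality for a class of updates containing the one studied here. Zhao et al. (2019) prove asymptotic convergence for a trust region method that adapts its radius. Lazić et al. (2021) stress that analyses of penalized updates do not carry over to constrained ones. They show that TRPO need not converge under persistent noise, which is compatible with the error term in Theorem 3.

Neu et al. (2017) and Shani et al. (2020) interpret TRPO as mirror descent, with a penalty on $\mathrm{KL}(\pi_{\mathrm{new}}\|\pi_{\mathrm{old}})$ and prescribed step sizes. For that method, Agarwal et al. (2021) prove an $O(1/t)$ rate independent of the number of states. Xiao (2022) obtains linear convergence with geometrically growing steps, and Johnson et al. (2023) obtain the dimension-free rate $\gamma^t$ with steps chosen for that purpose. These analyses require control of the step sizes, which a fixed radius does not provide. Bhandari and Russo (2021) prove linear convergence for updates that mix in a greedy policy at every state.

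The single-state solution in Section 3 is known (Filippi et al., 2010; Grill et al., 2020). Wei et al. (2021) solve cross-entropy problems with population-average constraints by a pointwise formula, whose shared multipliers are fitted on a sample. We use this technique in Sections 3 and 4, and for two actions our formula coincides with their score transformation. Our Lemma 8 is a relative of the subadditivity and change-of-measure inequalities for Hellinger distance (Jayram, 2009; Foster et al., 2021). We prove it directly.

## 2 Problem Formulation

We consider a Markov decision process (MDP) with a measurable state space $\mathcal S$, a finite action set, rewards in $[0,1]$, discount factor $\gamma\in(0,1)$, and initial distribution $\rho$. Let $H=1/(1-\gamma)$. A policy $\pi$ is a measurable map from states to distributions over actions. Logarithms are natural unless a base is shown.

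### 2.1 Performance Measures

Let $V_\pi$ and $Q_\pi$ be the value and action-value functions of $\pi$, and let $V^*$ be the optimal value function. The return is $J(\pi)=\mathbb E_\rho V_\pi$, and the occupancy measure is
$$d_\pi=(1-\gamma)\sum_{i\ge0}\gamma^i\Pr\nolimits_\pi(s_i\in\cdot),\qquad s_0\sim\rho .$$
For a sequence of policies $\pi_t$, we measure the error by
$$\Delta_t=\mathbb E_\rho V^*-J(\pi_t),\qquad e_t=\|V^*-V_{\pi_t}\|_\infty ,$$
so that $0\le\Delta_t\le e_t\le H$.

We use two standard facts. First, monotonicity and contraction of the Bellman operator give
$$V^*(s)-\gamma\|V^*-V_\pi\|_\infty\le\max_aQ_\pi(s,a)\le V^*(s).\tag{1}$$
Second, let $P_{\pi'}$ be the state transition operator of $\pi'$ and $g(s)=\langle\pi'(s)-\pi(s),Q_\pi(s,\cdot)\rangle$. The performance difference identity (Kakade and Langford, 2002) states that
$$V_{\pi'}-V_\pi=\sum_{i\ge0}\gamma^iP_{\pi'}^i\,g,\qquad J(\pi')-J(\pi)=H\,\mathbb E_{d_{\pi'}}g.\tag{2}$$

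### 2.2 Optimization Problem

Given a policy $\pi$, a bounded measurable estimate $\hat Q$ of $Q_\pi$, and a radius $\delta>0$, the TRPO update solves
$$\max_{\pi'}\ \mathbb E_{s\sim d}\langle\pi'(s),\hat Q(s,\cdot)\rangle\quad\text{s.t.}\quad\mathbb E_{s\sim d}\,\mathrm{KL}\big(\pi(s)\,\|\,\pi'(s)\big)\le\delta,\tag{3}$$
with $d=d_\pi$ and $\mathrm{KL}(p\|q)=\sum_ap_a\log(p_a/q_a)$. This is the problem posed by Schulman et al. (2015, Sections 4 and 5), with the maximum taken over all policies.

## 3 Characterization of the Optimal Update

The Lagrangian of (3) separates over states. At a state with current action distribution $p$ and estimated action values $Q$, it leads to
$$\max_q\ \langle q,Q\rangle-\lambda\,\mathrm{KL}(p\|q).\tag{4}$$
Write $\chi^2(p\|q)=\sum_{a:p_a>0}p_a^2/q_a-1$. Jensen's inequality gives $\mathrm{KL}\le\log(1+\chi^2)\le\chi^2$. The following two propositions are proved in Appendix A.1.

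**Proposition 1.** *For $\lambda>0$, a distribution $q$ solves (4) if and only if, for some $\alpha\ge\max_aQ_a$,*
$$q_a(\alpha-Q_a)=\lambda p_a\quad\text{for all }a.\tag{5}$$
*The coordinates of $q$ on the support of $p$ are unique and positive. Moreover,*
$$\langle q,Q\rangle\ge\max_aQ_a-\lambda,\qquad\langle q-p,Q\rangle=\lambda\,\chi^2(p\|q).\tag{6}$$
*An action of maximal value has $q_a\ge p_a$. An action whose value is $G>0$ below the maximum has $q_a\le\lambda p_a/G$.*

The first bound in (6) holds however little probability $p$ gives to the best action. This property fails when the arguments of the divergence are reversed.

We call $\pi'$ a *$\lambda$-step* from $\pi$ if $\pi'(s)$ solves (4) at every state, with $p=\pi(s)$ and $Q=\hat Q(s,\cdot)$. A $0$-step is any policy that is greedy for $\hat Q$ at every state. For $\lambda>0$, let
$$K(\lambda)=\mathbb E_{s\sim d}\,\mathrm{KL}(\pi(s)\|\pi'(s)),$$
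which is the same for all $\lambda$-steps.

**Proposition 2.** *Let $d$ be any distribution on $\mathcal S$. The function $K$ is continuous and non-increasing. If $\pi$ is greedy for $\hat Q$ at $d$-almost every state, set $\lambda=0$. Otherwise, there is a smallest $\lambda>0$ with $K(\lambda)=\delta$. In both cases some $\lambda$-step solves (3), and every solution of (3) equals a $\lambda$-step $d$-almost everywhere.*

## 4 Procedures

We analyze three procedures, which differ only in how they choose the multiplier $\lambda_t$ for the step from $\pi_t$ to $\pi_{t+1}$.

1. **TRPO.** The policy $\pi_{t+1}$ solves (3) with $\pi=\pi_t$, $d=d_{\pi_t}$ and an estimate $\hat Q_t$. The multiplier is that of Proposition 2.
2. **Sampled TRPO.** Draw $m\ge1$ states, each with distribution $d_{\pi_t}$ given the past. They need not be independent. Obtain $\lambda_t$ from Proposition 2 with $d$ equal to their empirical distribution, and take a $\lambda_t$-step.
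3. **Adaptive-KL PPO** (Schulman et al., 2017). Start from any $\lambda_0>0$. Take a $\lambda_t$-step and compute its average divergence $K_t$ under $d_{\pi_t}$. Halve the multiplier if $K_t<\delta/1.5$, double it if $K_t>1.5\,\delta$, and otherwise keep it.

## 5 Convergence Guarantees

We first state the assumptions and results, and then give the main steps of the proofs.

### 5.1 Assumptions

Problem (3) does not determine the new policy on sets of zero occupancy. Any one of the following conditions removes this ambiguity.

**Assumption 1.** *At least one of the following holds: (a) $\pi_0$ gives positive probability to every action at every state; (b) $\mathcal S$ is countable and $\rho$ is positive; (c) each update is a $\lambda_t$-step at every state.*

No lower bound on these positive probabilities is needed. Procedures 2 and 3 satisfy (c) by definition.

**Assumption 2.** *For all $t$, $\|\hat Q_t-Q_{\pi_t}\|_\infty\le\zeta$.*

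We take $\zeta=0$ in all theorems except the first.

### 5.2 Results

Define
$$\kappa=\frac{4\log(1+2H)}{\delta},\qquad\tau=2H(1+\kappa).$$

**Theorem 3.** *Under Assumptions 1 and 2, for every $\delta>0$ and $t\ge0$, TRPO satisfies*
$$\Delta_t\le H(1-1/\tau)^t+3H\tau\zeta .$$
*Under Assumption 1(b) or 1(c), $e_t$ is at most $1+\kappa$ times the right-hand side.*

With exact action values, $\tau\log(H/\epsilon)$ iterations therefore suffice for $\Delta_t\le\epsilon$. The next theorem shows that the horizon and the inverse radius must enter as a product.

**Theorem 4.** *For every $H\ge2^{14}$ and $\delta\le1/100$, there is a finite MDP with positive $\rho$ on which TRPO, started from the uniform policy, has $\Delta_t\ge H/6$ for all $t\le H/(400\delta)$.*

The other two procedures have rates of the same order as TRPO.

**Theorem 5.** *(a) For every $m\ge1$, sampled TRPO satisfies $\mathbb E\Delta_t\le H\big(1-1/(4\tau)\big)^t$.*

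*(b) Adaptive-KL PPO satisfies $\Delta_t\le(H+4\lambda_0)(1-1/\tau')^t$, where $\tau'=4H(1+\kappa')$ and $\kappa'=36\log(1+12H)/\delta$.*

Part (a) concerns convergence only. A small sample does not ensure that the population constraint holds.

Lastly, let $f:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous, finite on $(0,\infty)$, and zero exactly at $1$. Set $c_f=\lim_{x\to\infty}f(x)/x$ and
$$D_f(p,q)=\sum_{a:p_a>0}p_af(q_a/p_a)+c_f\sum_{a:p_a=0}q_a ,$$
with $\infty\cdot0=0$. We refer to (3) with $D_f(\pi(s),\pi'(s))$ in the constraint as $f$-TRPO.

**Theorem 6.** *(a) If $c_f<\infty$, there is a finite $\tau_f$, depending only on $f$, $\delta$ and $H$, such that $f$-TRPO has $\Delta_t\le H(1-1/\tau_f)^t$ on every finite MDP with positive $\rho$, from every initial policy.*

*(b) If $c_f=\infty$, then for every $\delta$, $H$ and $t$ there is a one-state MDP on which $f$-TRPO, started from the uniform policy, has $\Delta_t\ge H/2$.*

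TRPO corresponds to $f(x)=x-1-\log x$ and falls under (a), as do the squared Hellinger, Jensen–Shannon and total variation trust regions. The reversed divergence $\mathrm{KL}(\pi'\|\pi)$ falls under (b).

### 5.3 Proof Outlines

The upper bounds use three lemmas, which are proved in Appendix A.2.

**Lemma 7.** *Under Assumption 1, there is a set of states of $\rho$-measure one, closed under all actions, on which every TRPO update is a $\lambda_t$-step. In cases (b) and (c), it can be taken to be $\mathcal S$.*

We restrict the MDP to this set, which changes no return. The next lemma relates the old occupancy measure, which appears in the constraint, to the new one, which appears in (2).

**Lemma 8.** *Suppose that $\chi(s)=\chi^2(\pi(s)\|\pi'(s))$ is finite at every state. For every measurable $\varphi:\mathcal S\to[0,1]$,*
$$\mathbb E_{d_\pi}\varphi\le3\,\mathbb E_{d_{\pi'}}\varphi+4\gamma H\,\mathbb E_{d_{\pi'}}\chi .$$

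**Lemma 9.** *Let $\pi_{t+1}$ be a $\lambda_t$-step from $\pi_t$, and let Assumption 2 hold. Then*
$$e_{t+1}\le\gamma e_t+\lambda_t+2H\zeta,\tag{7}$$
*and $V_{\pi_{t+1}}\ge V_{\pi_t}$ if $\zeta=0$. Suppose in addition that $\lambda_t=0$, or that the average divergence of the step under $d_{\pi_t}$ is at least $\delta'>0$. Then for every $R\ge2$,*
$$\lambda_t\le\frac{e_t+2\zeta}{R}+\frac{4\log(1+R)}{\delta'}\big(\Delta_t-\Delta_{t+1}+2H\zeta\big).\tag{8}$$

#### 5.3.1 Linear Convergence (Theorem 3)

*Proof.* Let $\Phi_t=e_t+\kappa\Delta_t$, so that
$$(1+\kappa)\Delta_t\le\Phi_t\le(1+\kappa)e_t .$$
Substituting (8) into (7), with $R=2H$ and $\delta'=\delta$, gives
$$\Phi_{t+1}\le\Phi_t-\frac{e_t}{2H}+\Big(\frac1H+2H+2H\kappa\Big)\zeta\le\Big(1-\frac1\tau\Big)\Phi_t+3H(1+\kappa)\zeta .\tag{9}$$
Since $\Phi_0\le(1+\kappa)H$, iteration yields
$$\Phi_t\le(1+\kappa)\big[H(1-1/\tau)^t+3H\tau\zeta\big].$$
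Both claims follow. ∎

#### 5.3.2 Sampled and Adaptive Multipliers (Theorem 5)

*Proof.* (a) Condition on the past, and let $K$ and $\hat K$ be the population and empirical divergence functions. We claim that with probability at least $1/2$, either $\lambda_t=0$ or $K(\lambda_t)\ge\delta/2$.

If $\pi_t$ is greedy $d_{\pi_t}$-almost everywhere, then $\lambda_t=0$ almost surely. Otherwise Proposition 2 gives $\lambda^\circ>0$ with $K(\lambda^\circ)=\delta/2$. By Markov's inequality, $\hat K(\lambda^\circ)<\delta$ with probability at least $1/2$. On this event, a positive $\lambda_t$ has $\hat K(\lambda_t)=\delta>\hat K(\lambda^\circ)$. Monotonicity then gives $\lambda_t<\lambda^\circ$ and $K(\lambda_t)\ge\delta/2$, proving the claim.

On the event of the claim, the derivation of (9) with $\delta'=\delta/2$ shows that $e_t+2\kappa\Delta_t$ is multiplied by at most $1-1/(2\tau)$. On the complement it does not increase, because values are monotone. Taking expectations proves (a).

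(b) Let $\Psi_t=e_t+4\lambda_t+\kappa'\Delta_t$. If the multiplier is halved, (7) gives
$$e_{t+1}+4\lambda_{t+1}\le\gamma e_t+3\lambda_t .$$
Otherwise $e_{t+1}+4\lambda_{t+1}\le\gamma e_t+9\lambda_t$, and (8) with $R=12H$ and $\delta'=\delta/1.5$ gives
$$6\lambda_t\le\frac{e_t}{2H}+\kappa'(\Delta_t-\Delta_{t+1}).$$
In both cases,
$$\Psi_{t+1}\le\Psi_t-\frac{e_t}{2H}-\lambda_t\le(1-1/\tau')\Psi_t .$$
The result follows from $(1+\kappa')\Delta_t\le\Psi_t$ and $\Psi_0\le(1+\kappa')(H+4\lambda_0)$. ∎

#### 5.3.3 Lower Bound and Other Divergences (Theorems 4 and 6)

For Theorem 4, we build an MDP in which the multiplier equals one for $\Omega(H/\delta)$ iterations. At each iteration, a fraction of order $\delta$ of the trajectories waits forever in a state whose exit has just become attractive. Opening this exit uses up the trust region but improves the return by only $O(\delta)$. Other states act as clocks, which time the exits and steer trajectories to fresh waiting states. Appendix A.3 gives the construction.

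For Theorem 6(a), we replace the closed form by a comparison with a step halfway toward a greedy policy. The full proof is in Appendix A.4.

## 6 Conclusion

We have shown that the original TRPO update converges linearly at a rate governed only by the horizon and the radius. For small radii and long horizons, its worst-case time constant lies between constant multiples of $H/\delta$ and $(H\log H)/\delta$.

The results have several limitations. They concern exact solutions of (3) over all policies, and do not cover restricted policy classes or the natural gradient approximation used in implementations. They count iterations given uniformly accurate action values, and do not address the exploration needed to obtain such values. The lower bound is for a constant relative accuracy. It remains open whether the factor $\log H$ is necessary, and whether the lower bound can be multiplied by $\log(H/\epsilon)$.

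## Appendix A. Proofs

### A.1 Proofs for Section 3

**Proof of Proposition 1.** The objective is concave, and it is finite only if $q$ is positive on the support of $p$. Let $\alpha$ be the multiplier of $\sum_aq_a=1$. The necessary and sufficient optimality conditions are $Q_a+\lambda p_a/q_a=\alpha$ when $p_a>0$, and $Q_a\le\alpha$ when $p_a=0$, with equality if $q_a>0$. These are equivalent to (5). Uniqueness on the support of $p$ follows from strict concavity in those coordinates.

Summing (5) gives $\langle q,Q\rangle=\alpha-\lambda$, which proves the first part of (6). Also,
$$\alpha-\langle p,Q\rangle=\lambda\sum_{a:p_a>0}p_a^2/q_a=\lambda\big(1+\chi^2(p\|q)\big),$$
which proves the second part. The last two claims follow from (5) and $\max_aQ_a\le\alpha\le\max_aQ_a+\lambda$. ∎

**Proof of Proposition 2.** At a given state, let $\alpha_1$ be the unique root of $\sum_{a:p_a>0}\lambda p_a/(\alpha_1-Q_a)=1$ above $\max_{a:p_a>0}Q_a$. Then (5) holds with $\alpha=\max\{\alpha_1,\max_aQ_a\}$, when any leftover probability is placed on the first action of maximal value. This defines a measurable $\lambda$-step, whose divergence $k_\lambda(s)$ is continuous in $\lambda$.

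Adding the optimality inequalities for two multipliers gives $(\lambda-\lambda')(k_\lambda-k_{\lambda'})\le0$. By (6), $k_\lambda\le2\|\hat Q\|_\infty/\lambda$. Hence $K$ is continuous and non-increasing, and tends to zero at infinity.

If $\pi(s)$ is not greedy, Proposition 1 shows that the probability of some action in its support tends to zero with $\lambda$, so $k_\lambda(s)\to\infty$. When such states have positive measure, $K(\lambda)\to\infty$ as $\lambda\to0$, and $K(\lambda)=\delta$ has a smallest root. Let $\pi_\lambda$ be a corresponding step. Every feasible $\pi'$ satisfies
$$\mathbb E_d\langle\pi',\hat Q\rangle\le\mathbb E_d\big[\langle\pi',\hat Q\rangle-\lambda\mathrm{KL}(\pi\|\pi')\big]+\lambda\delta\le\mathbb E_d\langle\pi_\lambda,\hat Q\rangle.\tag{10}$$
Thus $\pi_\lambda$ is optimal, and equality requires $\pi'$ to solve (4) almost everywhere.

If instead $\pi$ is greedy almost everywhere, modifying it on a null set gives a feasible $0$-step. This step attains $\mathbb E_d\max_a\hat Q$, so every solution is greedy almost everywhere. ∎

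### A.2 Proofs for Linear Convergence

**Proof of Lemma 7.** Case (c) is immediate. In case (b), $d_{\pi_t}\ge(1-\gamma)\rho$ is positive at every state, and Proposition 2 applies.

In case (a), let $\nu$ be the occupancy measure of the uniform policy. If $\pi_t$ has full support $\nu$-almost everywhere, its finite trajectory laws are equivalent to those of the uniform policy, so $d_{\pi_t}$ is equivalent to $\nu$. Finiteness of the divergence in (3) then implies that $\pi_{t+1}$ has full support $\nu$-almost everywhere. By induction, every $d_{\pi_t}$ is equivalent to $\nu$.

By Proposition 2, the states at which some update fails to be a $\lambda_t$-step therefore form a $\nu$-null set. Take the set of states from which the uniform policy almost surely never visits this null set. It has $\rho$-measure one and is closed under every action. ∎

**Proof of Lemma 8.** Generate a trajectory with $\pi'$, and set
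$$Z_i=\frac{\pi(a_i|s_i)}{\pi'(a_i|s_i)},\qquad L_i=\prod_{j<i}Z_j .$$
Given the trajectory up to $s_i$, the variable $Z_i$ has mean $1$ and variance $\chi(s_i)$. Let
$$\psi(x)=\frac{(x-1)^2}{x+1}=x-3+\frac4{1+x}.$$
For $L,Z\ge0$,
$$\frac1{1+LZ}=\frac1{1+L}-\frac{L(Z-1)}{(1+L)^2}+\frac{L^2(Z-1)^2}{(1+L)^2(1+LZ)},$$
and the last term is at most $(Z-1)^2$. Hence $\mathbb E\psi(L_{i+1})\le\mathbb E\psi(L_i)+4\,\mathbb E\chi(s_i)$, with $\psi(L_0)=0$.

Since $\psi(x)\ge\max\{0,x-3\}$, we have $x\varphi\le3\varphi+\psi(x)$ for $\varphi\in[0,1]$. Therefore
$$\mathbb E_\pi\varphi(s_i)=\mathbb E[L_i\varphi(s_i)]\le3\,\mathbb E\varphi(s_i)+4\sum_{j<i}\mathbb E\chi(s_j).$$
Multiply by $(1-\gamma)\gamma^i$ and sum over $i$. The last term becomes $4\sum_j\gamma^{j+1}\mathbb E\chi(s_j)=4\gamma H\,\mathbb E_{d_{\pi'}}\chi$. ∎

**Proof of Lemma 9.** Write $\pi,\pi',\lambda$ for $\pi_t,\pi_{t+1},\lambda_t$. Let $g$ be as in (2), and let $\hat g$ be the same quantity with $\hat Q_t$ in place of $Q_\pi$. Then $|g-\hat g|\le2\zeta$ and $\hat g\ge0$. By (2),
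$$V_{\pi'}\ge V_\pi+g-2\gamma H\zeta,\tag{11}$$
which gives monotonicity when $\zeta=0$. By (6) and (1),
$$V_\pi+g=\langle\pi',Q_\pi\rangle\ge\max_aQ_\pi-\lambda-2\zeta\ge V^*-\gamma e_t-\lambda-2\zeta .$$
This also holds for $\lambda=0$. Since $1+\gamma H=H$, we obtain (7).

Put $I=\Delta_t-\Delta_{t+1}+2H\zeta$. By (2), $I\ge H\,\mathbb E_{d_{\pi'}}\hat g\ge0$. Thus (8) holds if $\lambda\le(e_t+2\zeta)/R$.

Suppose that $\lambda$ is larger. By (1), $g\le e_t$, so (6) gives $\chi=\hat g/\lambda\le R$ at every state. Set $B=\log(1+R)\ge1$ and $\varphi=\mathrm{KL}(\pi\|\pi')/B$. Then $0\le\varphi\le\min\{1,\chi\}$, and Lemma 8 yields
$$\frac{\delta'}B\le\mathbb E_{d_\pi}\varphi\le(3+4\gamma H)\,\mathbb E_{d_{\pi'}}\chi\le4H\,\mathbb E_{d_{\pi'}}\chi\le\frac{4I}\lambda .$$
This proves (8). ∎

### A.3 Proof of Theorem 4

We first allow state-dependent action sets and a non-uniform initial policy. The preceding statewise arguments apply unchanged. Both features are removed in Section A.3.5.

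#### A.3.1 Construction

Let $M=\lfloor1/(8\delta)\rfloor$, $n=\lfloor\gamma H/16\rfloor$ and $T=nM$. Then $M\ge12$, $8\delta\le1/M\le9\delta$ and $n\ge H/17$. For $0\le k<T$, let
$$W_k=8(\lfloor k/M\rfloor+1)\le\gamma H/2,$$
and let $\theta_k\in[0,1/2]$ be a parameter to be chosen. The states are as follows.

- An absorbing *sink* with one action.
- Absorbing *clocks* $b_k$ and $c_k$, each with two actions, "on" and "off".
- *Waiting states* $w_k$. The action "wait" returns to $w_k$. The action "exit" leads to $c_k$ with probability $8/(\gamma H)$ and otherwise to the sink.
- *Roots* $u_0,\dots,u_{M-1}$. The actions at $u_i$ are the indices $k<T$ with $k\equiv i\pmod M$. Action $k$ leads to $w_k$ with probability $\theta_k$, to $b_k$ with probability $W_k/(\gamma H)$, and otherwise to the sink.

The action "on" has reward $1$, and all other rewards are $0$. With $\xi=\delta/(2H)$, let $\rho$ put weight $1-\xi$ uniformly on the roots and weight $\xi$ uniformly on all states.

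The initial policy plays action $i$ at $u_i$ and waits at every $w_k$. At $c_k$ it plays "on" with probability $4^{-2^k}$. At $b_k$ it does so with probability $1$ if $k<M$, and with probability $(1-1/W_k)^{2^{k-1}}$ otherwise.

Let $\pi_t$ be generated by steps with $\lambda=1$, and abbreviate its value functions by $V_t$ and $Q_t$. We will choose the $\theta_k$ so that this sequence is the run of TRPO. Let $g_t$ be the function $g$ of (2) for step $t$. By (6) and (11),
$$\mathrm{KL}(\pi_t(s)\|\pi_{t+1}(s))\le g_t(s)\le V_{t+1}(s)-V_t(s)\le H.\tag{12}$$

#### A.3.2 Clocks and Waiting States

At a clock, the two action values differ by $1$. Condition (5) holds with $\alpha=Q_{\mathrm{on}}+\sqrt p$, so the probability $p$ of "on" becomes $\sqrt p$. The value of the clock is $Hp$, and $g_t=\sqrt p-p$ there.

It follows that $Q_t(w_k,\mathrm{exit})=8\cdot4^{-2^{k-t}}$, and $V_t(w_k)\le8$. For $t<k$ the exit value is at most $1/2$, and pure waiting satisfies (5) with $\alpha=1$. Hence $\pi_t$ waits and $V_t(w_k)=0$ for all $t\le k$.

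At $t=k$ the exit value is $2$. Condition (5), with $\alpha=2$, gives each action probability $1/2$, so this step has divergence $\log2$ at $w_k$. Exit remains the better action afterwards, because $Q_t(w_k,\mathrm{wait})=\gamma V_t(w_k)$. Its probability therefore stays at least $1/2$.

For $t\ge k$, the pair $(w_k,c_k)$ at iteration $t$ is a copy of $(w_0,c_0)$ at iteration $t-k$. Telescoping the values of $w_0$ by (12), and the probabilities at $c_0$, gives
$$\sum_{k<t}g_t(w_k)\le8,\qquad\sum_{k<t}g_t(c_k)\le1.\tag{13}$$

#### A.3.3 Roots

Write $x_t(k)$ and $Q_t(k)$ for the probability and value of action $k$ at its root. Then
$$Q_t(k)=\ell_t(k)+\gamma\theta_kV_t(w_k),$$
where $\ell_t(k)=8$ for $k<M$, and otherwise $\ell_t(k)=W_k(1-1/W_k)^y$ with $y=2^{k-1-t}$. The second term lies in $[0,4]$ and vanishes for $t\le k$. For $k\ge M$, the inequalities $e^{-2/W}\le1-1/W\le e^{-1/W}$, valid for $W\ge2$, give
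$$W_k-2y\le\ell_t(k)\le\frac{W_k^2}{W_k+y}.\tag{14}$$

The *current* action of a root at iteration $t$ is its largest action $k\le\max\{t+1,M-1\}$. It satisfies $Q_t(k)\ge W_k-1$, since either $k<M$ or $y\le1$. Call the root *busy* if its next action $k+M$ exists and is at most $t+6$. Since $k+M\ge t+2$, at most five roots are busy.

**Lemma 10.** *Let $k$ be the current action of a root. Every other action of that root has value at most $W_k-3$, except possibly $k+M$ when the root is busy.*

*Proof.* An earlier action has value at most $W_k-8+4$. Consider a later action $k+jM$ other than the stated exception. Its exponent satisfies $k+jM-1-t\ge6j$. For $j=1$ this is the definition of not being busy, and for $j\ge2$ it follows from $M\ge12$. Since $W_k\ge8$,
$$y\ge64^j\ge\frac85(j+1)(8j+3)\ge\frac{(W_k+8j)(8j+3)}{W_k-3}.$$
Rearranging gives $(W_k+8j)^2/(W_k+8j+y)\le W_k-3$, and (14) applies. ∎

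By Proposition 1, each action covered by the lemma has its probability at least halved. We record four consequences.

1. We have $x_t(k)=0$ whenever $k\ge\max\{M,t+7\}$.
2. Suppose that a root is not busy and has current action $k$. If $k<M$, then $x_t(k)=1$. If $k\ge M$, then $1-x_t(k)\le2^{k-1-t}$, because all other actions have been halved at every step since iteration $k-1$. In particular, $x_t(t)\ge1/2$ for all $t<T$.
3. At every root, $\max Q_t\le W_k+8$, where $k$ is current. For $t\ge1$, (6) and (11) give $V_t\ge\max Q_{t-1}-1\ge W_k-10$, while $V_0=8$. Hence $g_t\le18$ at every root.
4. The step with $\lambda=1$ is unique. Non-uniqueness would require two actions of maximal value that both have probability zero. This could occur only at a busy root. There the current action $k$ has positive probability, since $t\ge k$ and supports never shrink.

By the second consequence, a root that is not busy has $g_t=0$ if $k<M$, and $g_t\le H2^{k-1-t}$ otherwise. Different roots have different current actions, so
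$$\sum_ig_t(u_i)\le5\cdot18+\sum_{j\ge0}\min\{18,H2^{-j}\}\le18\log_2H+110.\tag{15}$$

#### A.3.4 Making the Constraint Tight

Fix $t<T$, and let $d_t^\circ$ be the occupancy measure of $\pi_t$ from a uniformly random root. We bound the contribution of each kind of state, other than $w_t$, to the average divergence under $d_t^\circ$.

- Each root has occupancy $1/(MH)$, and (15) applies.
- The clock $b_k$ has occupancy $x_t(k)W_k/(MH)$. Only indices $M\le k\le t+6$ contribute. For these, (14) gives $W_kg_t(b_k)\le W_k-\ell_t(k)\le2^{k-t}$, and these bounds sum to at most $128$.
- For $k<t$, the state $w_k$ is entered with probability at most $1/(2M)$ and is occupied for at most two steps in expectation. Its occupancy is at most $1/(MH)$, and that of $c_k$ is at most $4/(MH)$. Here (13) applies.
- The clocks $c_k$ with $k\ge t$ have zero occupancy. The sink and the states $w_k$ with $k>t$ have zero divergence.

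By (12), the total is at most
$$\frac{18\log_2H+250}{MH}\le\frac\delta2,$$
where we used $1/M\le9\delta$ and $H\ge2^{14}$. The state $w_t$ contributes $\gamma x_t(t)\theta_t(\log2)/M$.

Let $K_t$ be the average divergence of step $t$ under $d_{\pi_t}$. The component of $\rho$ with weight $\xi$ contributes at most $\xi H=\delta/2$. Thus $K_t\le\delta$ when $\theta_t=0$. When $\theta_t=1/2$,
$$K_t\ge\frac{(1-\xi)\gamma\log2}{4M}>\delta .$$

The policies $\pi_0,\dots,\pi_{t+1}$ depend only on $\theta_0,\dots,\theta_{t-1}$, because $V_j(w_k)=0$ for $j\le k$. For $k\ge t$, the parameter $\theta_k$ affects the occupancy under $\pi_t$ only at $w_k$ and the sink. Hence $K_t$ is affine in $\theta_t$ and does not depend on later parameters. We can therefore choose $\theta_0,\theta_1,\dots$ in turn so that $K_t=\delta$ for every $t<T$. By (10), positivity of $\rho$ and uniqueness of the step, $\pi_{t+1}$ is then the unique solution of (3) at $\pi_t$.

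Every root has optimal value at least $8n$. For $t\le T/2$, its current action has $W_k\le4n+9$, so $V_t\le4n+17$ there. Consequently,
$$\Delta_t\ge(1-\xi)(4n-17)\ge H/5\quad\text{for all }t\le T/2,$$
and $T/2\ge H/(400\delta)$.

#### A.3.5 Passing to the Uniform Policy

Choose policies $\pi_0^N\to\pi_0$ whose probabilities are positive multiples of $1/N$. We claim that the TRPO iterates started from them satisfy $\pi_t^N\to\pi_t$ for each $t\le T$.

Assume this for some $t<T$. Occupancies and action values are continuous in the policy, and KL divergence is lower semicontinuous. Every limit point of $\pi_{t+1}^N$ is therefore feasible for (3) at $\pi_t$. Conversely, a full-support policy that is strictly feasible at $\pi_t$ is feasible at $\pi_t^N$ for large $N$. Such policies exist near $\pi_t$, and by convexity they are dense in the feasible set. Every limit point is thus optimal and equals $\pi_{t+1}$. This proves the claim. Fix $N$ so large that the error remains at least $H/6$ for $t\le T/2$.

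Finally, replace action $a$ at state $s$ by $N\pi_0^N(a|s)$ identical copies. Every state now has $N$ actions, and the uniform policy corresponds to $\pi_0^N$. As long as the policy is not optimal, the multiplier is positive, and (5) keeps the probabilities of copies positive and equal. Merging copies preserves (5), the values and the divergence. The run from the uniform policy therefore has the same returns as the run from $\pi_0^N$. ∎

### A.4 Proof of Theorem 6

(a) Consider one step from $\pi=\pi_t$ to $\pi'=\pi_{t+1}$, and write $D(s)=D_f(\pi(s),\pi'(s))$. The problem is convex and $\pi$ is strictly feasible. Since all occupancies are positive, the Kuhn–Tucker theorem gives $\lambda\ge0$ such that each $\pi'(s)$ maximizes
$$\langle q,Q_\pi(s,\cdot)\rangle-\lambda D_f(\pi(s),q)$$
over distributions $q$ of finite divergence. Moreover, $\mathbb E_{d_\pi}D=\delta$ if $\lambda>0$.

Comparison with $q=\pi(s)$ gives $g\ge\lambda D\ge0$. Next, let $q$ be the average of $\pi(s)$ and a point mass on a best action. Since $f(x+y)\le f(x)+c_fy$ for $y\ge0$, its divergence is at most $C=f(1/2)+c_f/2$. This comparison gives
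$$g\ge\tfrac12\big(\max_aQ_\pi-V_\pi\big)-\lambda C .$$
By (2), $V_{\pi'}\ge V_\pi+g$. Together with (1), this yields
$$e_{t+1}\le\Big(1-\frac1{2H}\Big)e_t+\lambda C.\tag{16}$$

Suppose that $\lambda C>e_t/(4H)$. Then $D\le e_t/\lambda\le B:=4HC$ at every state. Set
$$\eta=\min\Big\{\frac12,\frac\delta{2BH}\Big\},\qquad C_\eta=\frac{\eta}{\min\{f(1-\eta),f(1+\eta)\}}.$$
Convexity gives $|x-1|\le\eta+C_\eta f(x)$ and $C_\eta c_f\ge1$. Hence $\|\pi(s)-\pi'(s)\|_1\le\eta+C_\eta D(s)$. The identity
$$d_\pi-d_{\pi'}=\gamma\,d_{\pi'}(P_\pi-P_{\pi'})(\mathrm{Id}-\gamma P_\pi)^{-1}$$
implies $\|d_\pi-d_{\pi'}\|_1\le H\,\mathbb E_{d_{\pi'}}\|\pi-\pi'\|_1$, as in Achiam et al. (2017). It follows that
$$\delta=\mathbb E_{d_\pi}D\le\mathbb E_{d_{\pi'}}D+BH\big(\eta+C_\eta\mathbb E_{d_{\pi'}}D\big),$$
and so $\mathbb E_{d_{\pi'}}D\ge c_0:=\delta/(2+2BHC_\eta)$. By (2), $\Delta_t-\Delta_{t+1}\ge\lambda Hc_0$.

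Let $\kappa_f=C/(Hc_0)$. Whether or not $\lambda C>e_t/(4H)$, inequality (16) now gives
$$e_{t+1}\le\Big(1-\frac1{4H}\Big)e_t+\kappa_f(\Delta_t-\Delta_{t+1}).$$
As in (9), the potential $e_t+\kappa_f\Delta_t$ contracts, with $\tau_f=4H(1+\kappa_f)$.

(b) Take one state and $N$ actions, of which one has reward $1$ and the rest have reward $0$. Let $p_t$ be the probability of the rewarding action, so that $p_0=1/N$ and $\Delta_t=H(1-p_t)$.

For every $R>0$ there is an $x_R$ such that $f(x)\ge Rx$ for all $x\ge x_R$. All terms of $D_f$ are non-negative, so the constraint implies
$$p_{t+1}\le\max\{x_Rp_t,\ \delta/R\}.$$
Since $R$ is arbitrary, induction on $t$ shows that $p_t\to0$ as $N\to\infty$ for each fixed $t$. Thus $\Delta_t\ge H/2$ for large $N$. ∎

## References

J. Achiam, D. Held, A. Tamar, and P. Abbeel. Constrained policy optimization. *ICML*, 2017.

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22, 2021.

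J. Bhandari and D. Russo. On the linear convergence of policy gradient methods for finite MDPs. *AISTATS*, 2021.

S. Filippi, O. Cappé, and A. Garivier. Optimism in reinforcement learning and Kullback-Leibler divergence. *Allerton Conference*, 2010.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

J.-B. Grill, F. Altché, Y. Tang, T. Hubert, M. Valko, I. Antonoglou, and R. Munos. Monte-Carlo tree search as regularized policy optimization. *ICML*, 2020.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

E. Johnson, C. Pike-Burke, and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*, 2023.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

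J. G. Kuba, C. Schroeder de Witt, and J. Foerster. Mirror learning: A unifying framework of policy optimisation. *ICML*, 2022.

N. Lazić, B. Hao, Y. Abbasi-Yadkori, D. Schuurmans, and C. Szepesvári. Optimization issues in KL-constrained approximate policy iteration. arXiv:2102.06234, 2021.

G. Neu, A. Jonsson, and V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.

J. Schulman, S. Levine, P. Moritz, M. I. Jordan, and P. Abbeel. Trust region policy optimization. *ICML*, 2015.

J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

L. Shani, Y. Efroni, and S. Mannor. Adaptive trust region policy optimization: Global convergence and faster rates for regularized MDPs. *AAAI*, 2020.

D. Wei, K. Natesan Ramamurthy, and F. P. Calmon. Optimized score transformation for consistent fair classification. *JMLR*, 22, 2021.

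L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 23, 2022.

M. Zhao, Y. Li, and Z. Wen. A stochastic trust-region framework for policy optimization. arXiv:1911.11640, 2019.
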